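# Exact a priori probabilistic bounds for generalized robust counterparts with independent light-tailed unimodal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized robust counterparts protect linear constraints in which some uncertain parameters are bounded and others are not. The *a priori* bounds established for them are Chernoff bounds. For an ellipsoid of radius $\Omega$, these give at best $e^{-\Omega^2/2}$ once a standard normal parameter is present. In this work, the worst-case violation probability itself is determined in two settings, both with independent parameters.

In the first setting, the distributions are unknown, symmetric and unimodal, and after scaling they satisfy $\mathbf E[\xi(\xi-s)\mid \xi>s]\le 1$ for all $s\ge0$. Scaling by the standard deviation achieves this for the normal, symmetrically truncated normal, uniform, and symmetric unimodal beta distributions. If at least one parameter is unbounded, the exact worst case for the generalized interval + ellipsoidal and interval + box counterparts is an explicit function $B(\Omega)$, for every radius and every number of parameters. The ratio of $B$ to the normal tail $\bar\Phi$ is at most $3/2$ and tends to $e/2$. For log-concave members of the class, the worst-case ratio tends to one.

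In the second setting, each scaled parameter is either standard normal, or has a bounded unimodal density and satisfies the normal moment generating function bound with a margin. If at least one is normal, the exact worst case is $\bar\Phi(\Omega)$ beyond a threshold. This threshold is not explicit, but it does not depend on the number of parameters.

*Keywords:* Optimization under uncertainty; Robust optimization; Probabilistic bounds; Unimodal distributions

## 1. Introduction

An optimization model with uncertain coefficients must trade objective value against the risk that its solution is infeasible. In robust optimization, the size of an uncertainty set controls this trade. The size is chosen before solving the model, from an *a priori* bound on the probability of constraint violation. Any slack in the bound is therefore paid for in the solution.

Such bounds accompanied the interval + ellipsoidal counterpart of Ben-Tal and Nemirovski (2000) and the interval + polyhedral counterpart of Bertsimas and Sim (2004). Guzman et al. (2016, 2017) sharpened them using moment generating functions. Matthews et al. (2017) introduced generalized counterparts for constraints with both bounded and unbounded parameters, and proved that these Chernoff bounds carry over. They noted that unbounded parameters of unknown distribution remained uncovered. Bertsimas et al. (2021) later gave bounds of the form $e^{-\rho^2/2}$ for general uncertainty sets and sub-Gaussian parameters. For a normal parameter, bounds of this form exceed the true probability by a factor of order $\Omega$.

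The probability literature removes this factor for particular distributions.

- For normalized sums of random signs, Bentkus and Dzindzalieta (2015) found the best multiple of the normal tail, about $3.18$. Pinelis (2012) obtained a multiple that tends to one. Applied to symmetric bounded parameters, these results use the range in place of the standard deviation.
- For sums of uniform variables, He et al. (2023) found the best multiple of the normal tail with matching variance, $1.345\ldots$. They conjectured that it can be replaced by one beyond an explicit threshold. This is the closest earlier result.
- For random signs, Yu (2025) proved normal domination of the expected excess over large thresholds.
- For equally weighted sums of identically distributed, strictly sub-Gaussian variables, Bobkov and Götze (2025) studied asymptotic normal domination of the density.

In this work, the Chernoff bound of Matthews et al. (2017) is replaced by the exact worst-case probability for broad classes of distributions, which may be combined freely in one constraint. There are two main results.

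Proposition 3 treats independent symmetric unimodal parameters of unknown distribution that obey one conditional moment inequality. Its bound holds for every set size. It is exact for the box and ellipsoidal geometries whenever an unbounded parameter is present.

Proposition 6 treats independent parameters that are normal, or have a bounded unimodal density and are sub-Gaussian with a margin. Symmetry is not needed. The normal tail is then a valid bound for all sufficiently large radii, and it is exact when a normal parameter is present.

Both results assume more than the Chernoff bound does, and neither covers heavy tails or discrete distributions.

Section 2 recalls the counterparts. Section 3 derives the additivity property behind the first result, and Section 4 solves the resulting extremal problem. Section 5 treats the cases in which the normal tail is the answer. Section 6 gives numerical comparisons.

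## 2. Background

Constraints are treated one at a time, so the constraint index is omitted. Consider

$$\sum_j a_jx_j+\sum_{j\in J}\xi_j\hat a_jx_j\le b, \tag{1}$$

where $\hat a_j>0$ and the $\xi_j$ are independent. The index set $J$, of size $n$, is split into $J^{(b)}$, where $|\xi_j|\le1$, and $J^{(u)}$, where no bound is imposed. Fix scales $\sigma_j>0$ and write $\eta_j=\xi_j/\sigma_j$. The generalized uncertainty set is

$$U=\{\xi:\ |\xi_j|\le1\ \ \forall j\in J^{(b)},\ \ \|\eta\|_p\le\Delta\}.$$

With $1/p+1/q=1$, its robust counterpart is

$$\sum_j a_jx_j+\sum_{j\in J^{(b)}}\hat a_j|x_j-z_j|+\Delta\|\zeta\|_q\le b, \tag{2}$$

where $\zeta_j=\sigma_j\hat a_jz_j$, and $z_j=x_j$ for $j\in J^{(u)}$. The choices $q=1,2,\infty$ give the generalized interval + box, interval + ellipsoidal and interval + polyhedral counterparts. Their sizes $\Delta$ are written $\Psi$, $\Omega$ and $\Gamma$. Matthews et al. (2017) take $\sigma_j=1$; other scales change only the coefficients.

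As in their Proposition 1, if $(x,z)$ satisfies (2), then violation of (1) implies $\sum_j\zeta_j\eta_j>\Delta\|\zeta\|_q$. This follows from $\xi_j(x_j-z_j)\le|x_j-z_j|$ on $J^{(b)}$. The two events coincide when $z=x$ and (2) is active. Hence the worst-case violation probability, over all data and feasible points, is exactly

$$P_q(\Delta)=\sup_{\|\delta\|_q=1}\Pr\Big\{\sum_{j\in J}\delta_j\eta_j>\Delta\Big\}. \tag{3}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $N=\Phi-\tfrac12$. For $t>0$ we use the classical inequalities (the middle one is due to Birnbaum, 1942)

$$\frac{t}{1+t^2}\le\frac{\sqrt{t^2+4}-t}{2}\le\frac{\bar\Phi(t)}{\phi(t)}\le\frac1t . \tag{4}$$

A distribution is *symmetric unimodal* if it is a mixture of uniform distributions on intervals $[-\rho,\rho]$, $\rho\ge0$. This includes every even density that is nonincreasing on $[0,\infty)$. By Wintner's theorem, independent sums of such variables are symmetric unimodal (Dharmadhikari and Joag-Dev, 1988). If $Y$ is symmetric unimodal and $s\ge0$, then

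$$\Pr\{|Y+x|>s\}\ \text{ is nondecreasing in }|x|. \tag{5}$$

This is clear for a uniform distribution, and it is preserved by mixing.

For known symmetric unimodal distributions, (5) already settles the polyhedral case: $P_\infty(\Gamma)=\Pr\{\sum_j\eta_j>\Gamma\}$. This is the peakedness comparison of Birnbaum (1948). The main difficulty lies in the ellipsoidal case.

## 3. General derivation of an additive tail scale

For $\sigma>0$, let $\mathcal Z(\sigma)$ be the class of symmetric unimodal variables $X$ such that

$$\mathbf E[X(X-s)_+]\le\sigma^2\Pr\{X>s\}\qquad\forall s\ge0. \tag{6}$$

A centered normal variable with variance $\sigma^2$ gives equality for every $s$. Taking $s=0$ shows that every member has $\mathbf EX^2\le\sigma^2$. The class grows with $\sigma$ and is closed under mixtures. Multiplication by $c\ne0$ maps it to $\mathcal Z(|c|\sigma)$.

Condition (6) is a one-sided form of Stein's characterization of the normal distribution. When $\sigma^2=\mathbf EX^2$, it says that the zero-bias transform of $X$ (Goldstein and Reinert, 1997) is more peaked than $X$. Tail bounds under the stronger condition of a pointwise bound on the Stein kernel are due to Nourdin and Viens (2009). For the uniform distribution on $[-1,1]$, that condition requires $\sigma^2\ge1/2$, whereas (6) holds with the variance $1/3$.

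**Proposition 1.** *If $X\in\mathcal Z(\sigma_1)$ and $Y\in\mathcal Z(\sigma_2)$ are independent, then $X+Y\in\mathcal Z\big(\sqrt{\sigma_1^2+\sigma_2^2}\big)$.*

**Proof.** Let $k\ge0$ be even and nondecreasing on $[0,\infty)$, and put $g(x)=\int_0^xk$. Then

$$\mathbf E[Xg(X)]\le\sigma_1^2\,\mathbf Ek(X). \tag{7}$$

Indeed, $k$ is the integral of the indicators of its level sets, which have the form $\{|x|>s\}$ or $\{|x|\ge s\}$. For these indicators, (7) follows from (6) by symmetry.

Put $S=X+Y$, fix $s\ge0$, and take $k(x)=\frac12\Pr\{|Y+x|>s\}$. This choice is admissible by (5), and it gives

$$g(x)=\tfrac12\mathbf E\big[(x+Y-s)_+-(-x+Y-s)_+\big].$$

Therefore

$$\mathbf E[X(S-s)_+]\overset{1}{=}\mathbf E[Xg(X)]\overset{2}{\le}\tfrac12\sigma_1^2\Pr\{|S|>s\}\overset{3}{=}\sigma_1^2\Pr\{S>s\},$$

where 1 uses independence and the symmetry of $X$, 2 is (7), and 3 uses the symmetry of $S$. Adding the same inequality with $X$ and $Y$ exchanged gives (6) for $S$. Unimodality of $S$ is Wintner's theorem. □

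The next statement identifies members of the class. Its shape condition is familiar from sharp moment comparisons; see Eskenazis et al. (2018).

**Proposition 2.** *Let $X$ have an even density $f$ such that $y\mapsto f(\sqrt y)$ is nonincreasing and log-concave on $[0,\infty)$. Then $X\in\mathcal Z(\sigma)$ with $\sigma^2=\mathbf EX^2$.*

**Proof.** For $x>0$ in the interior of the support, consider the Stein kernel

$$\tau(x)=\frac1{f(x)}\int_x^\infty yf(y)\,dy=\frac12\int_0^\infty\frac{f(\sqrt{x^2+v})}{f(x)}\,dv .$$

By log-concavity, the last integrand is nonincreasing in $x$, and so is $\tau$. Fubini's theorem gives $\mathbf E[X(X-s)_+]=\mathbf E[\tau(X)\mathbf 1_{X>s}]$. Finally,

$$\mathbf E[\tau(X)\mid X>s]\le\mathbf E[\tau(X)\mid X>0]=\mathbf EX^2. \qquad\square$$

Thus $\sigma$ may be taken to be the standard deviation for:

- the normal and symmetrically truncated normal distributions;
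- the densities proportional to $(1-x^2)_+^{\alpha}$ on $[-1,1]$, $\alpha\ge0$, including the uniform density;
- the densities proportional to $e^{-|x|^\alpha}$, $\alpha\ge2$;
- independent sums of these, such as the symmetric triangular distribution.

By mixing, $\mathcal Z(1/\sqrt3)$ contains every symmetric unimodal distribution on $[-1,1]$. Likewise, $\mathcal Z(\sigma)$ contains every mixture of centered normal distributions with variances at most $\sigma^2$.

## 4. Exact a priori bounds for unknown distributions

For $0<d\le\sqrt3$, define

$$r=\frac2d-\frac{2d}3,\qquad \ell=r+d,\qquad h=\frac{\phi(r)}{d\,[(r+\ell)N(r)+2\phi(r)]}. \tag{8}$$

The new bound is the upper envelope of a family of straight lines:

$$B(t)=\sup_{0<d\le\sqrt3}h\,(\ell-t)_+,\qquad t>0. \tag{9}$$

**Proposition 3.** *For every $t>0$,*

$$\sup_{X\in\mathcal Z(1)}\Pr\{X>t\}=B(t). \tag{10}$$

*Consequently, if the parameters are independent and $\xi_j\in\mathcal Z(\sigma_j)$ for all $j\in J$, then for all positive set sizes*

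$$P_1(\Psi)\le B(\Psi),\qquad P_2(\Omega)\le B(\Omega),\qquad P_\infty(\Gamma)\le B(\Gamma/\sqrt n). \tag{11}$$

*If $J^{(u)}\neq\emptyset$, the first two bounds equal the suprema of $P_1$ and $P_2$ over all such distributions.*

The proof also evaluates (9). For $t\le2/\sqrt3$ it gives $B(t)=\frac12(1-t/\sqrt3)$. The rest of the graph is the curve

$$t(d)=\ell-\frac{(r+\ell)N(r)+2\phi(r)}{2[(1+r\ell)N(r)+\ell\phi(r)]},\qquad B(t(d))=\frac{\phi(r)}{2d\,[(1+r\ell)N(r)+\ell\phi(r)]}. \tag{12}$$

The proof is given in the next two subsections.

### 4.1. Extremal distributions

Define $\omega$ by $\omega\phi(r)=h(\ell^2-r^2)/2$, and let

$$f_d(x)=\begin{cases}\omega\phi(x)&|x|<r,\\ h& r\le|x|\le\ell,\\ 0&|x|>\ell.\end{cases}$$

By (8), $\omega N(r)+hd=\frac12$, so $f_d$ is a probability density. It is unimodal because

$$\frac{\ell^2-r^2}2=2-\frac{d^2}6>1. \tag{13}$$

Let $X$ have this density. For $r\le s<\ell$ and $y=\ell-s$,

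$$\mathbf E[X(X-s)\mid X>s]=\frac{\ell y}2-\frac{y^2}6 .$$

This expression increases on $0<y\le d$ and equals $1$ at $y=d$. So (6) holds with $\sigma=1$ for $s\ge r$, with equality at $s=r$.

For $0<s<r$, the definition of $\omega$ gives $\int_s^\infty xf_d(x)\,dx=f_d(s)$. The two sides of (6) therefore have the same derivative there, and equality holds on $[0,r]$.

Thus $X\in\mathcal Z(1)$. Since $f_d\ge h$ on $[0,\ell]$, we have $\Pr\{X>t\}\ge h(\ell-t)_+$. Hence the supremum in (10) is at least $B(t)$.

### 4.2. Upper bound

Let $X\in\mathcal Z(1)$ be arbitrary, and put

$$I_0(s)=\Pr\{X>s\},\qquad I_1(s)=\mathbf E(X-s)_+,\qquad I_2(s)=\tfrac12\mathbf E(X-s)_+^2 .$$

On $(0,\infty)$ we have $I_1'=-I_0$ and $I_2'=-I_1$. Condition (6) reads

$$H:=I_0-sI_1-2I_2\ge0. \tag{14}$$

Let $u(s)=(1+s^2)N(s)+s\phi(s)$. Then $u'=2sN+2\phi$ and $u''+su'=2u$. Direct differentiation gives

$$\Big(\frac{uI_1+u'I_2}{\phi}\Big)'=-\frac{uH}{\phi}\le0 .$$

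At $s=0$ the quotient equals $2I_2(0)=\frac12\mathbf EX^2\le\frac12$. Hence

$$u(s)I_1(s)+u'(s)I_2(s)\le\tfrac12\phi(s)\qquad\forall s\ge0. \tag{15}$$

It remains to turn (15) into a tail bound. We check a linear inequality on uniform distributions and then mix, as in the standard proof of Gauss's inequality; see also Popescu (2005).

Fix $d$, and let $\pi_d(y)=u(r)y^2+u'(r)y^3/3$. From $r+2d/3=2/d$,

$$\pi_d(d)=d\,[(r+\ell)N(r)+2\phi(r)],\qquad \pi_d'(d)=2d\,[(1+r\ell)N(r)+\ell\phi(r)].$$

So $h=\phi(r)/\pi_d(d)$, and the point $t=t(d)$ in (12) is $\ell-\pi_d(d)/\pi_d'(d)$. The function $\pi_d$ is strictly convex on $[0,\infty)$ and vanishes at zero, so $t>r$. Its tangent at $d$ gives

$$(\rho-t)_+\le\frac{\pi_d((\rho-r)_+)}{\pi_d'(d)}\qquad\forall\rho\ge0 .$$

For the uniform distribution on $[-\rho,\rho]$,

$$I_0(t)=\frac{(\rho-t)_+}{2\rho},\qquad u(r)I_1(r)+u'(r)I_2(r)=\frac{\pi_d((\rho-r)_+)}{4\rho},$$

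and both quantities vanish for the point mass at zero. For our variable $X$ it follows that

$$I_0(t)\overset{1}{\le}\frac{2\,[u(r)I_1(r)+u'(r)I_2(r)]}{\pi_d'(d)}\overset{2}{\le}\frac{\phi(r)}{\pi_d'(d)}=h(\ell-t)\le B(t),$$

where 1 is obtained by mixing over $\rho$, and 2 is (15).

The function $t(d)$ is continuous, equals $2/\sqrt3$ at $d=\sqrt3$, and tends to infinity as $d\to0$. Together with Section 4.1, this proves (10) for $t\ge2/\sqrt3$, and it proves (12).

In particular, $I_0(2/\sqrt3)\le1/6$. Since $I_0$ is convex on $[0,\infty)$ and $I_0(0)\le\frac12$, we get $I_0(t)\le\frac12(1-t/\sqrt3)$ for smaller $t$. This is the line in (9) with $d=\sqrt3$, so (10) is proved.

By Proposition 1, $\sum_j\delta_j\eta_j\in\mathcal Z(\|\delta\|_2)$. The bounds (11) now follow from (3), using $\|\delta\|_2\le\|\delta\|_1$ and $\|\delta\|_2\le\sqrt n\|\delta\|_\infty$.

For exactness, put all the weight on one index $j\in J^{(u)}$, and give $\eta_j$ the density $(1-\varepsilon)f_d+\varepsilon\phi$. This distribution is unbounded and belongs to $\mathcal Z(1)$. Letting $\varepsilon\to0$ and taking the supremum over $d$ completes the proof of Proposition 3. □

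### 4.3. Comparison with the normal tail

**Proposition 4.** *For all $t>0$, $\ \bar\Phi(t)\le B(t)\le\frac32\bar\Phi(t)$. Moreover, $B(t)/\bar\Phi(t)\to e/2$ as $t\to\infty$.*

**Proof.** The lower bound holds because the standard normal distribution belongs to $\mathcal Z(1)$.

Fix $d$, and put $t_1=\ell-1/\ell>0$ and $x=d^2/6\in(0,\frac12]$. By (4), $\bar\Phi(t_1)\ge\phi(t_1)/\ell$. Convexity of $\bar\Phi$ on $[0,\infty)$ then gives $\bar\Phi(t)\ge\phi(t_1)(\ell-t)$. Using (13) and $\ell=2(1+x)/d$, we obtain

$$\frac{h(\ell-t)}{\bar\Phi(t)}\le\frac h{\phi(t_1)}=\frac e2\,\omega\exp\Big(-x+\frac{3x}{4(1+x)^2}-\log\big(1-\tfrac x2\big)\Big). \tag{16}$$

On $[0,\frac12]$ we have $(1+x)^{-2}\le1-\frac{10}9x$ and $-\log(1-\frac x2)\le\frac x2+\frac{x^2}6$. The exponent in (16) is therefore at most $\frac x4-\frac23x^2$. This never exceeds $3/128$, and it is nonpositive when $d\ge3/2$.

Next, $1/\omega=2N(r)+4\phi(r)/(r+\ell)$. Its derivative with respect to $r$ is

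$$\frac{2\phi(r)}{(r+\ell)^2}\Big(\frac{3d^2}{3+d^2}-\frac{d^2}3\Big)>0 .$$

So $\omega$ increases with $d$. It tends to $1$ as $d\to0$, is below $1.045$ at $d=3/2$, and equals $\sqrt{6\pi}/4<1.086$ at $d=\sqrt3$. Since $1.045\,e^{3/128}<1.086$, the right side of (16) is always below $1.086\,e/2<3/2$.

As $t\to\infty$, only lines with $\ell>t$ contribute to (9), so $d\to0$ and the right side of (16) tends to $e/2$. Choosing $d$ so that $t_1=t$ gives the matching lower limit, because $\bar\Phi(t_1)\sim\phi(t_1)/\ell$. □

When a standard normal parameter is present, every Chernoff bound for (3) with $q=2$ is at least $e^{-\Omega^2/2}$. Proposition 3 improves on this for every $\Omega$, by a factor that grows linearly in $\Omega$.

## 5. Generalized robust counterparts and the normal tail

### 5.1. Log-concave distributions

The extremal densities with $r>0$ jump in the interior of their support, and this is what produces the factor $e/2$. All the examples listed after Proposition 2, before mixing, have log-concave densities.

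Let $B_{\rm lc}(t)$ be the supremum in (10) restricted to variables with a log-concave density. Log-concavity is preserved by convolution. Hence $B_{\rm lc}$ may replace $B$ in (11) when all parameters have log-concave densities.

**Proposition 5.** *As $t\to\infty$, $\ B_{\rm lc}(t)/\bar\Phi(t)\to1$.*

**Proof.** The ratio lies in $[1,\frac32]$. Let $\lambda$ be its upper limit. Choose $t_k\to\infty$ and log-concave $X_k\in\mathcal Z(1)$ such that the functions

$$T_k(x)=\Pr\{X_k>t_k+x/t_k\}/\bar\Phi(t_k)$$

satisfy $T_k(0)\to\lambda$. Each $T_k$ is nonincreasing and log-concave. By Proposition 4, the sequence is locally bounded, and $T_k(x)\le\frac32e^{-x}$ for $x\ge0$.

By Helly's theorem, a subsequence converges pointwise to a nonincreasing log-concave function $T$ with $T(0)=\lambda$. Put $Y(x)=\int_x^\infty T$. Relation (14) gives $sI_1\le I_0$. Relation (15) gives $I_1\le\phi/(2u)$, where $2u(s)\sim s^2$. By dominated convergence, these become

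$$Y(x)\le T(x),\qquad Y(x)\le e^{-x}\qquad\forall x\in\mathbb R. \tag{17}$$

Let $\mu\ge0$ be the limiting slope of the convex function $-\log T$ at $-\infty$. For each $y\ge0$, $T(x+y)/T(x)\to e^{-\mu y}$ as $x\to-\infty$. Fatou's lemma and the first inequality in (17) give $\mu\ge1$.

Hence $e^xT(x)$ is nonincreasing, and $T(x)\ge\lambda e^{-x}$ for $x\le0$. Integration gives $e^xY(x)\ge\lambda(1-e^x)$. Letting $x\to-\infty$ in the second inequality of (17) yields $\lambda\le1$. □

### 5.2. Exact bounds for known distributions

For a fixed list of distributions, the error term can be removed entirely. Let $0<\gamma<1$. Call a variable $\eta$ *$\gamma$-regular* if it has a unimodal density bounded by $1/\gamma$, not necessarily symmetric, and

$$D(\theta):=\frac{\theta^2}2-\log\mathbf Ee^{\theta\eta}\ \ge\ \gamma\min(\theta^2,\theta^4)\qquad\forall\theta\in\mathbb R. \tag{18}$$

Two large families are $\gamma$-regular for some $\gamma$.

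First, let $\xi$ be any bounded mean-zero parameter with a bounded unimodal density. Then $\xi/\sigma$ satisfies (18) as soon as $\sigma^2>\sup_{\theta\ne0}2\theta^{-2}\log\mathbf Ee^{\theta\xi}$.

Second, every bounded $\eta\in\mathcal Z(1)$ with a bounded density qualifies, with no enlargement of the scale. To see this, write $M(\theta)=\mathbf Ee^{\theta\eta}$. Apply the level-set decomposition in the proof of (7) to $k(x)=\theta\cosh\theta x$. For $\theta>0$ it gives

$$M(\theta)D'(\theta)=\theta(1-\mathbf E\eta^2)+2\theta^2\int_0^\infty H(s)\sinh(\theta s)\,ds\ \ge\ 2\theta^3\int_0^\infty sH(s)\,ds .$$

The last integral is positive, because $H>0$ just below the top of the support. Also $D(\theta)/\theta^2\to\frac12$ at infinity, and (18) follows.

**Proposition 6.** *For each $\gamma\in(0,1)$ there is a finite $\Omega_0(\gamma)$, independent of $n$, with the following property. If the $\eta_j$ are independent and each is standard normal or $\gamma$-regular, then*

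$$P_1(\Omega)\le P_2(\Omega)\le\bar\Phi(\Omega)\qquad\forall\,\Omega\ge\Omega_0(\gamma).$$

*Equality holds throughout if at least one $\eta_j$ is standard normal.*

The proof uses exponential tilting. Its division into cases, according to the deficit in the moment generating function, follows the plan of Yu (2025) for random signs.

**Proof.** The first inequality and the equality statement are immediate from (3). Regularity is invariant under a change of sign. So it suffices to bound $\Pr\{S>t\}$ for $S=\sum_j\delta_j\eta_j$, with $\delta_j>0$ and $\sum_j\delta_j^2=1$. We assume $t\ge3$. Below, $c$ and $C$ are positive constants that depend only on $\gamma$, and $C$ may change from line to line.

*Step 1: the deficit near zero.* Let $\eta$ be $\gamma$-regular. By (18), it has mean zero and variance at most one. For complex $|w|\le3/5$,

$$|M(w)-1|\le M(|w|)+M(-|w|)-2\le2(e^{|w|^2/2}-1)<\tfrac12 .$$

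So $D$ is analytic on this disc and bounded there by an absolute constant. On $|w|\le2/5$ we may thus write

$$D(w)=\alpha w^2+\beta w^3+R(w),\qquad |R(w)|\le K|w|^4,\quad|R'(w)|\le K|w|^3,$$

with $\alpha\ge0$ and $K$ absolute. Nonnegativity of $D(\pm y)$ gives $|\beta|y\le\alpha+Ky^2$ for $0\le y\le2/5$.

Taking $y=|w|$ bounds $D'(w)$. Taking $y=2\theta$, for $0\le\theta\le1/5$, gives $D(\theta)\ge\frac12\alpha\theta^2-3K\theta^4$. Combining this with (18), we obtain in these ranges

$$|D'(w)|\le C(\alpha|w|+|w|^3),\qquad \alpha\theta^2+\theta^4\le C\,D(\theta). \tag{19}$$

*Step 2: decay of tilted characteristic functions.* We claim that, for some $c\in(0,1]$,

$$\frac{|M(\theta+iy)|}{M(\theta)}\le(1+cy^2)^{-1/2}\qquad(0\le\theta\le\tfrac15,\ y\in\mathbb R). \tag{20}$$

It is enough to bound the left side both by $C/|y|$ and by $1-c'\min(y^2,1)$, with $c'=c'(\gamma)>0$.

The mode of $\eta$ lies in $[-\sqrt3,\sqrt3]$, since mean and mode differ by at most $\sqrt3$ standard deviations (Johnson and Rogers, 1951). Each nonempty level set of the density is therefore an interval with endpoints $x_1\le x_2$, where $x_1\le\sqrt3$. For such an interval,

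$$\Big|\int_{x_1}^{x_2}e^{(\theta+iy)x}dx\Big|\le\frac1{|y|}\Big(2e^{\theta\sqrt3}+\theta\int_{x_1}^{x_2}e^{\theta x}dx\Big).$$

Integrating over the levels in $[0,1/\gamma]$ and using $M(\theta)\ge1$ gives the first bound.

For the second bound, choose the phase $\psi$ so that

$$1-\frac{|M(\theta+iy)|}{M(\theta)}=\mathbf E\Big[(1-\cos(y\eta-\psi))\frac{e^{\theta\eta}}{M(\theta)}\Big].$$

The event $|\eta|\le2$ has probability at least $3/4$, and on it the last factor exceeds $1/2$. The points $x\in[-2,2]$ at which $yx-\psi$ is within $\frac\gamma{12}\min(|y|,1)$ of $2\pi\mathbb Z$ have total length at most $\gamma/2$. They carry probability at most $1/2$. The remaining event has probability at least $1/4$ and gives the second bound. This proves (20).

*Step 3: tilting.* Put $\theta_j=\delta_jt$ and $A=\sum_jD_j(\theta_j)$, where $D_j=0$ for normal parameters. Markov's inequality gives $\Pr\{S>t\}\le e^{-t^2/2-A}$. If $A\ge\log(3t)$, this is at most $\bar\Phi(t)$ by (4). Assume from now on that $A<\log(3t)$.

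Tilt the probability measure by $e^{tS}$. The parameters remain independent, and

$$\Pr\{S>t\}=e^{-t^2/2-A}\int_0^\infty e^{-ty}p_t(y)\,dy, \tag{21}$$

where $p_t$ is the tilted density of $S-t$.

Let $J_0$ contain the normal indices. Let $J_1$ contain the other indices with $\theta_j\le1/5$, and let $J_2$ contain the rest. Put $v=\sum_{j\in J_0\cup J_1}\delta_j^2$. On $J_2$, (18) gives $D_j(\theta_j)\ge\gamma\theta_j^2/25$. Hence

$$1-v\le\frac{25A}{\gamma t^2},\qquad\text{and}\qquad A\ge\frac\gamma{625}\ \text{ if }J_2\ne\emptyset. \tag{22}$$

In particular, $v\ge3/4$ for large $t$.

*Step 4: a local approximation.* Let $\chi_j$ be the tilted characteristic function of $\delta_j\eta_j-\delta_j^2t$. On $J_0$ it equals $e^{-\delta_j^2s^2/2}$. On $J_1$ we claim that

$$|\chi_j(s)-e^{-\delta_j^2s^2/2}|\le\frac{C\,D_j(\theta_j)}{t}(1+|s|)^4\qquad\forall s\in\mathbb R. \tag{23}$$

If $|\delta_js|\le1/5$, then

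$$\chi_j(s)=e^{-\delta_j^2s^2/2}\exp\big(D_j(\theta_j)-D_j(\theta_j+i\delta_js)\big).$$

The second exponent is bounded by an absolute constant. By (19), its modulus is also at most

$$C\,\frac{|s|}t\,(\alpha_j\theta_j^2+\theta_j^4)(1+|s|)^3 .$$

This gives (23). If $|\delta_js|>1/5$, the left side of (23) is at most $2\le1250\,\theta_j^4s^4/t^4$, and (23) follows from (18).

For $j\in J_0\cup J_1$, both $|\chi_j(s)|$ and $e^{-\delta_j^2s^2/2}$ are at most $(1+cs^2/16)^{-8\delta_j^2}$. For $|\chi_j|$ on $J_1$, this follows from (20), the bound $\delta_j^2\le1/16$, and concavity of the logarithm. Telescoping the products, and using $v-\delta_j^2\ge\frac12$ on $J_1$, gives

$$\Big|\prod_{j\in J_0\cup J_1}\chi_j(s)-e^{-vs^2/2}\Big|\le\frac{CA}t\,\frac{(1+|s|)^4}{(1+cs^2/16)^4}.$$

The right side is integrable. By Fourier inversion, the tilted density of $\sum_{j\in J_0\cup J_1}(\delta_j\eta_j-\delta_j^2t)$ is uniformly within $CA/t$ of the centered normal density with variance $v$.

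*Step 5: conclusion.* If $J_2=\emptyset$, then $p_t\le\phi+CA/t$. From (21) and (4),

$$\Pr\{S>t\}\le\bar\Phi(t)\,e^{-A}(1+CA/t).$$

If $J_2\ne\emptyset$, use that convolution cannot increase the supremum of a density. With (22), this gives $p_t\le\phi(0)(1+CA/t)$. From (21) and (4),

$$\Pr\{S>t\}\le\bar\Phi(t)\,e^{-A}(1+t^{-2})(1+CA/t),$$

and $t^{-2}\le CA/t$ by (22).

In both cases $\Pr\{S>t\}\le\bar\Phi(t)e^{-A(1-C/t)}$. This is at most $\bar\Phi(t)$ once $t\ge C$. □

For uniform parameters, Proposition 6 gives the inequality conjectured by He et al. (2023) at all sufficiently large thresholds. It does not reach the threshold they propose.

### 5.3. The role of the hypotheses

Condition (18) with $\gamma=0$ is necessary. Suppose that $P_2(\Omega)\le\bar\Phi(\Omega)$ for all $\Omega\ge\Omega_0$ and any number of independent copies of $\eta$. Apply this to the weights $\pm(1,\dots,1)/\sqrt n$ with $\Omega=y\sqrt n$. By Cramér's theorem, the rate function of $\eta$ is at least $y^2/2$. Equivalently, $D\ge0$.

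The threshold must depend on the distributions, even within the class of Proposition 2. Let $X$ be a standard normal variable conditioned on $[-L,L]$. Its standard deviation $\sigma$ satisfies $1-\sigma\ge(1-\sigma^2)/2\ge L\phi(L)$. For $L>t$,

$$\Pr\{X/\sigma>t\}\ge\bar\Phi(\sigma t)-\bar\Phi(L)\ge\bar\Phi(t)+\phi(L)\Big(Lt\phi(t)-\frac1L\Big).$$

For each fixed $t>0$, this exceeds $\bar\Phi(t)$ when $L$ is large. Thus $B_{\rm lc}(t)>\bar\Phi(t)$ for every $t>0$, and the limit in Proposition 5 is never attained.

## 6. Computational examples

### 6.1. First computational example

Table 1 evaluates (12) at $r=1,2,3,4$. In this range the exact bound is smaller than the Chernoff bound by a factor of about four to eight.

**Table 1.** *A priori* bounds for the generalized interval + ellipsoidal counterpart (rounded).

| $\Omega$ | $e^{-\Omega^2/2}$ | $B(\Omega)$ | $\bar\Phi(\Omega)$ | $B/\bar\Phi$ |
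|---|---|---|---|---|
| 1.648 | $2.57\times10^{-1}$ | $6.70\times10^{-2}$ | $4.97\times10^{-2}$ | 1.35 |
| 2.428 | $5.25\times10^{-2}$ | $1.04\times10^{-2}$ | $7.60\times10^{-3}$ | 1.36 |
| 3.309 | $4.18\times10^{-3}$ | $6.39\times10^{-4}$ | $4.67\times10^{-4}$ | 1.37 |
| 4.240 | $1.25\times10^{-4}$ | $1.53\times10^{-5}$ | $1.12\times10^{-5}$ | 1.37 |

If every parameter is known to be uniform or normal, the bound $1.345\ldots\bar\Phi$ of He et al. (2023) is smaller than $B$ at these radii, by less than 2%. Proposition 3 covers the whole class $\mathcal Z$ at this small cost. Propositions 5 and 6 improve on their bound at large radii.

### 6.2. Second computational example

Consider a constraint with one standard normal parameter and twenty bounded parameters. Each bounded parameter has density $\frac34(1-\xi^2)$ on $[-1,1]$, and so has variance $1/5$. Take a point with $\hat a_jx_j=1$ for all $j$, and require the violation probability $1.04\times10^{-2}$ from the second row of Table 1.

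In each case of Table 2 the interval constraints are inactive. The protection term in (2) is therefore $\Omega(\sum_j\sigma_j^2)^{1/2}$.

**Table 2.** Protection needed for the same guarantee (rounded).

| Bound | $\sigma_j^2$ on $J^{(b)}$ | $\Omega$ | Protection |
|---|---|---|---|
| Chernoff, set of Matthews et al. (2017) | $1$ | 3.023 | 13.85 |
| Chernoff, variance scaling | $1/5$ | 3.023 | 6.76 |
| He et al. (2023) | $1/3$ | 2.423 | 6.71 |
| Proposition 3 | $1/5$ | 2.428 | 5.43 |

In the third row, the bounded parameters are treated as mixtures of uniform variables, and the normal parameter as a limit of uniform sums. The new bound reduces the protection by about 19% relative to the best of the other three.

## 7. Conclusions

Exact *a priori* violation probabilities were obtained for the generalized interval + box and interval + ellipsoidal counterparts. For independent symmetric unimodal parameters satisfying (6), at least one of them unbounded and of otherwise unknown distribution, the answer is the explicit function $B$ at every radius. For independent normal and $\gamma$-regular parameters, at least one of them normal, the answer is the normal tail at all sufficiently large radii. The counterparts keep their form and size, so the gain carries no computational cost.

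The proof of Proposition 6 does not yield a practical value of $\Omega_0$, and Proposition 3 is the result to use in computations. A useful explicit threshold, the exact function $B_{\rm lc}$, and the exact polyhedral bound for unknown distributions in $\mathcal Z$ are not determined here.
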